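# QUANTILE CONDORCET LOTTERIES IN DUELING BANDITS: THE SAMPLE COMPLEXITY OF AGGREGATED RANKINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to logarithmic factors, how many comparisons are needed to choose among very many arms when preferences aggregate the rankings of an arbitrary population. The target is a lottery that at most a fraction $2\varepsilon$-beats, that fraction being $2\eta$ of the arms. A recent algorithm reaches this target with a single arm and $\tilde O(1/(\rho\eta\varepsilon^2))$ comparisons, where $\rho$ is the proportion of quantile Condorcet winners. It gives no guarantee when there are none. We prove that the minimax complexity is
$$\tilde\Theta\Big(\frac{1}{\max(\rho,\varepsilon)\,\eta\,\varepsilon^{2}}\Big).$$
The known rate is therefore optimal for $\rho\ge\varepsilon$, even when lotteries are allowed. Below this threshold, the existence of winners no longer matters and the cost is $\tilde\Theta(1/(\eta\varepsilon^3))$. The upper bound rests on a new fact about elections: a maximal lottery of a random shortlist of $N$ candidates generalises to the other candidates at the fast rate $\tilde O(1/N)$. Finally, the exponent $3$ persists when the learner only has to produce one draw from the lottery.

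## 1 INTRODUCTION

Pairwise votes are often used to choose from a pool too large to inspect, such as the possible answers of a language model. The dueling bandit model (Yue et al., 2012) describes this situation by $K$ arms and a matrix $\mathbf P$: when the learner compares $i$ with $j$, arm $i$ wins with probability $P(i,j)$. Typically each vote comes from a random member of a population whose members have their own rankings. We then call $\mathbf P$ a *mixture of rankings*. This class contains every random utility model.

Such a population need not have a best arm, even approximately. Split the arms into three equal groups and let the voters rank the groups cyclically. Every arm then loses with probability $\frac23$ to a third of the arms. The classical remedy is a *maximal lottery* (Fishburn, 1984), also called a von Neumann winner (Dudík et al., 2015). This is a distribution over the arms that no arm beats on average, and it always exists.

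**Objective.** A guarantee against every opponent forces the learner to inspect essentially every arm. To obtain a cost independent of $K$, we tolerate a fraction of order $\eta$ of opponents that win by more than a margin of order $\varepsilon$. In classical bandits, the corresponding problem costs $\tilde\Theta(1/(\eta\varepsilon^2))$ samples (Roy Chaudhuri & Kalyanakrishnan, 2017). We ask what it costs when the voters disagree.

**What is known.** Guarantees for identifying a Condorcet winner assume that it exists, and they grow with $K$ (Maiti et al., 2024; Saad et al., 2026). An approximate von Neumann winner can be found with $\tilde O(K/\varepsilon^2)$ comparisons (Dudík et al., 2015).

Our starting point is Anonymous (2027), who introduce *quantile Condorcet winners*. When a proportion $\rho>0$ of the arms are such winners, their algorithm QUANTILECW uses $\tilde O(1/(\rho\eta\varepsilon^2))$ comparisons. They leave a matching lower bound open. Their bound is linear in $K$ when the winner is unique, and it is void in the cyclic example above.

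Solving a game on a random subset of its actions is a known idea. Daskalakis et al. (2023) show that $\tilde O(1/(\eta\varepsilon^2))$ random actions support an $\varepsilon$-equilibrium against deviations of density at most $1/\eta$. They find one in two-player general-sum games with $\tilde O(1/(\eta^3\varepsilon^6))$ queries. Hosseini et al. (2026) solve the game among sampled responses of a language model and study the effect of an imperfect preference oracle. For elections, Charikar et al. (2025) prove that approximate maximal lotteries with support $O(\varepsilon^{-2})$ exist, by sampling from an exact maximal lottery.

**Contributions.**

- **A fast rate for shortlists** (Thm. 3.1). In a mixture of rankings, take any maximal lottery of $N$ random arms. The positive part of a random opponent's margin over it has mean $O(\ln^3N/N)$.
- **The minimax complexity** (Thms. 3.3 and 4.1). An algorithm that does not know $\rho$ uses $\tilde O(1/(\max(\rho,\varepsilon)\eta\varepsilon^2))$ comparisons, including when $\rho=0$. We prove a matching lower bound. The same construction settles the open question of Anonymous (2027) up to logarithms: a single arm costs $\Omega(1/(\rho\eta\varepsilon^2))$ on general matrices.
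- **A single draw** (Thm. 5.1). Returning one random arm whose *law* meets the target still costs $\tilde\Theta(1/(\eta\varepsilon^3))$ comparisons.

The lower bounds concern small parameters and large $K$. We do not optimise constants or logarithmic factors.

## 2 SETTING AND THREE ELEMENTARY TOOLS

**Setting.** We work with the skew-symmetric matrix $A(i,j):=2P(i,j)-1$, so that a comparison returns an independent sign with mean $A(i,j)$. A *lottery* is a distribution $p$ on $[K]$. We write
$$A(j,p):=\sum_ip_iA(j,i),\qquad \beta_c(p):=\frac1K\big|\{j:A(j,p)\ge c\}\big|.$$

**Definition 2.1 (Quantile Condorcet lottery).** *A lottery $p$ is a $(c,\eta)$-Condorcet lottery if $\beta_c(p)\le\eta$. An arm is a $(c,\eta)$-Condorcet winner if its point mass is such a lottery. The proportion of such arms is $\rho_{c,\eta}$.*

For single arms this is the definition of Anonymous (2027), up to a factor $2$ in $c$ and a factor $K/(K-1)$ in $\eta$.

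A ranking defines a matrix whose entry $(i,j)$ is $1$ if $i$ precedes $j$, $-1$ if $j$ precedes $i$, and $0$ if $i=j$. The set $\mathcal M$ of mixtures of rankings is the convex hull of these matrices. It contains $0$.

Throughout, $\varepsilon,\eta,\delta\in(0,\frac14]$, and $C$ denotes an absolute constant that may change from line to line.

### 2.1 SOLVING A SMALL GAME

The first tool is the standard use of no-regret learning, as in Dudík et al. (2015).

**Lemma 2.2.** *Given arms $x_1,\dots,x_N$ with $N\ge2$, a procedure* SELFPLAY$(\gamma,\delta)$ *makes $O(N\gamma^{-2}\ln(N/\delta))$ comparisons. With probability at least $1-\delta$, it returns a lottery $p$ on these arms with $\max_aA(x_a,p)\le\gamma$.*

*Proof.* Over $n$ rounds with adaptively chosen gains in $[0,1]$, Exp3.P has regret $O(\sqrt{nN\ln(N/\delta)})$ with probability $1-\delta/2$ (Bubeck & Cesa-Bianchi, 2012, Thm. 3.2). Let $p_t$ be its distribution in round $t$. Draw an opponent independently from $p_t$, and give each arm gain $1$ if it wins a duel against that opponent. Only the duel of the played arm is performed.

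The conditional mean gain of $x_a$ is $(1+A(x_a,p_t))/2$. That of the played arm is $\frac12$, by skew-symmetry. By Azuma's inequality and a union bound, the average $p$ of the $p_t$ satisfies $\max_aA(x_a,p)\le C\sqrt{N\ln(N/\delta)/n}$. □

### 2.2 TESTING A LOTTERY

The test inside QUANTILECW applies equally to lotteries. TEST$(p,\delta)$ draws $M=\lceil27\eta^{-1}\ln(1/\delta)\rceil$ uniform opponents and compares each with $\lceil8\varepsilon^{-2}\ln(8/\eta)\rceil$ fresh draws from $p$. It flags an opponent whose mean outcome is at least $\frac32\varepsilon$. It accepts if there are at most $\frac32\eta M$ flags.

**Lemma 2.3.** *If $\beta_\varepsilon(p)\le\eta$, the test accepts with probability at least $1-\delta$. If $\beta_{2\varepsilon}(p)>2\eta$, it accepts with probability at most $\delta$.*

*Proof.* The flags are i.i.d. By Hoeffding's inequality, their mean lies between $\beta_{2\varepsilon}(p)-\eta/8$ and $\beta_\varepsilon(p)+\eta/8$. It is thus at most $\frac98\eta$ in the first case and at least $\frac{15}8\eta$ in the second. Chernoff's inequality bounds each error probability by $e^{-\eta M/27}$. □

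### 2.3 LEARNING A RARE BIT

Let $v\sim\mathrm{Bernoulli}(\alpha)$. An observer holds side information independent of $v$, and then sees a bounded number of signs. Let $\mathbb P_0,\mathbb P_1$ be the laws of all these data given $v=0,1$. Let $w$ be the conditional mean of $v$ given any part of the data.

**Lemma 2.4.** *(i) $\mathbb E(w-\alpha)^2\le2\alpha(1-\alpha)\,\mathrm{KL}(\mathbb P_0\|\mathbb P_1)$.*

*(ii) Suppose that, given $v$ and the earlier data, each sign has mean in $[-\frac12,\frac12]$. Suppose that changing $v$ moves this mean by at most $\theta$ in certain rounds, determined by the earlier data, and does not move it in the others. If $D$ counts these rounds, then $\mathbb E(w-\alpha)^2\le3\alpha\theta^2\,\mathbb ED$.*

*Proof.* By Jensen's inequality we may condition on all the data. Their law is $\mathbb P=\alpha\mathbb P_1+(1-\alpha)\mathbb P_0$, and $w/\alpha=d\mathbb P_1/d\mathbb P$. The function $\psi(w)=w-\alpha-\alpha\ln(w/\alpha)$ has derivative $(w-\alpha)/w$, so $\psi(w)\ge(w-\alpha)^2/2$ on $(0,1]$. Convexity of KL gives
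$$\mathbb E\psi(w)=\alpha\,\mathrm{KL}(\mathbb P\|\mathbb P_1)\le\alpha(1-\alpha)\,\mathrm{KL}(\mathbb P_0\|\mathbb P_1),$$
which proves (i).

Two signs with means $a,a'\in[-\frac12,\frac12]$ have divergence at most $\frac43(a-a')^2$. Part (ii) follows from the chain rule and $(1-\alpha)\mathbb E_0D\le\mathbb ED$. □

## 3 IDENTIFICATION OF A QUANTILE CONDORCET LOTTERY

### 3.1 RANDOM SHORTLISTS

**Theorem 3.1 (Fast rate).** *Let $A\in\mathcal M$, $N\ge2$ and $\gamma_0\ge0$. Draw $x_1,\dots,x_N$ independently and uniformly from $[K]$. With probability at least $1-\delta$, every lottery $p$ on these arms with $\max_aA(x_a,p)\le\gamma_0$ satisfies*
$$\beta_{\gamma_0+c}(p)\le\frac CN\Big(\frac{\ln^2N}{c}+\ln\frac1\delta\Big)\quad\text{for all }c\in(0,1],\tag{1}$$
$$\frac1K\sum_j\big(A(j,p)-\gamma_0\big)_+\le\frac CN\Big(\ln^3N+\ln\frac1\delta\Big).\tag{2}$$

The usual sparsification argument gives $c^{-2}$ in (1), and hence the rate $N^{-1/2}$ in (2). The improvement comes from the following covering bound.

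**Lemma 3.2.** *Let $A\in\mathcal M$, let $x_1,\dots,x_M$ be any $M\ge2$ arms, and let $B=(A(x_a,x_b))_{a,b}$. For $\gamma\in(0,1]$, the set $\{Bp:p\text{ a distribution on }[M]\}$ has a $\gamma$-cover in $\ell_\infty$ of size at most $\exp(C\gamma^{-1}\ln^2M)$.*

*Proof.* *(a) Factorisation.* Let $\Gamma=\lceil\log_2M\rceil$, and first consider one ranking. Label the distinct arms among the $x_a$ by strings in $\{0,1\}^\Gamma$, giving better arms lexicographically smaller labels. Take orthonormal vectors $e_s$ indexed by the nonempty strings of length at most $\Gamma$. If $x_a$ has label $s_1\cdots s_\Gamma$, put
$$\phi_a=\sum_{l=1}^\Gamma e_{s_1\cdots s_l},\qquad\psi_a=\sum_{l=1}^\Gamma(2s_l-1)\,e_{s_1\cdots s_{l-1}(1-s_l)}.$$
Only the first position where two labels differ contributes to $\langle\phi_a,\psi_b\rangle$. This inner product therefore equals the entry of the ranking matrix.

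For a mixture, concatenate the vectors of the rankings, multiplied by the square roots of their weights. We obtain
$$B_{ab}=\langle\phi_a,\psi_b\rangle,\qquad\|\phi_a\|^2=\|\psi_b\|^2=\Gamma.$$

*(b) Approximation by columns.* Let $z=\sum_bp_b\psi_b$ and $k=\lceil\Gamma/\gamma\rceil$. Sampling $k$ indices from $p$ shows that some average $z'$ of $k$ vectors $\psi_b$ has $\|z-z'\|^2\le\Gamma/k$.

*(c) Correction by rows.* Start from $r=z-z'$. While some $a$ has $|\langle\phi_a,r\rangle|>\gamma$, subtract $(\gamma/\Gamma)\,\mathrm{sign}\langle\phi_a,r\rangle\,\phi_a$ from $r$. Each step lowers $\|r\|^2$ by at least $\gamma^2/\Gamma$. There are thus at most $\Gamma^2/(k\gamma^2)\le k$ steps.

At the end, $(\langle\phi_a,z-r\rangle)_a$ is within $\gamma$ of $Bp$. As $p$ varies, $z-r$ takes at most $M^k(2M+1)^k$ values. □

*Proof of Thm. 3.1.* Fix $\gamma\in(0,1]$ and $h\ge8$. Let $\mathcal B$ be the event that some $p$ as in the statement has $\beta_{\gamma_0+3\gamma}(p)>h/N$. Draw a second sample $x_{N+1},\dots,x_{2N}$. On $\mathcal B$, with conditional probability at least $\frac12$, at least $h/2$ of the new arms beat that $p$ by $\gamma_0+3\gamma$ or more.

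Condition on the $N$ unordered pairs $\{x_a,x_{N+a}\}$, and fix a cover from Lem. 3.2 for these $2N$ points. On the event just described, some cover vector exceeds $\gamma_0+\gamma$ at $h/2$ or more points, all of which lie in the second sample. The pairs are ordered by independent fair coins, so this has probability at most $2^{-h/2}$ for each cover vector. Hence
$$\mathbb P(\mathcal B)\le2\exp(C\gamma^{-1}\ln^2N)\,2^{-h/2}.$$

Taking $h=C(\gamma^{-1}\ln^2N+\ln\frac1\delta)$ with a larger constant makes this at most $\delta\gamma/2$. A union bound over $\gamma=1,\frac12,\frac14,\dots$, with the choice $3\gamma\le c<6\gamma$, proves (1). For (2), integrate (1) over $c\in[1/N,1]$ and use $\beta\le1$ on $[0,1/N]$. □

**Discussion.** The ingredients are classical. Step (a) is the binary-tree factorisation of an order, step (b) is Maurey's sampling argument (Pisier, 1981), and step (c) is the perceptron covering argument (Zhang, 2002). Composing the last two is an instance of the multiplicativity of entropy numbers (Carl & Stephani, 1990). The second sample is used as in margin bounds (Shawe-Taylor et al., 1998). What rankings provide is that *both* approximations apply, each gaining a factor $k^{-1/2}$, whatever the number of voters.

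### 3.2 ALGORITHM AND UPPER BOUND

**Algorithm 1** SHORTLIST$(\varepsilon,\eta,\delta)$

For $\ell=1,2,\dots$, with $\delta_\ell=8^{-\ell}\delta$:

1. Draw $N_\ell=\lceil2^\ell/\eta\rceil$ uniform arms and run SELFPLAY$(\varepsilon/2,\delta_\ell)$ on them.
2. Draw $2^\ell$ further uniform arms, viewed as point masses.
3. Apply TEST$(\cdot,\delta_\ell)$ to these $2^\ell+1$ lotteries. If one is accepted, return it.

**Theorem 3.3 (Upper bound).** *Let $A\in\mathcal M$, $\rho=\rho_{\varepsilon,\eta}\ge0$ and $\Lambda=\ln\frac1{\eta\varepsilon\delta}$. With probability at least $1-\delta$,* SHORTLIST *returns a $(2\varepsilon,2\eta)$-Condorcet lottery after at most*
$$\frac{C\Lambda^4}{\max(\rho,\varepsilon)\,\eta\,\varepsilon^2}$$
*comparisons. On any preference matrix, it returns an incorrect answer with probability at most $\delta/2$.*

*Proof.* The probability that some test makes one of the errors in Lem. 2.3 is at most $\sum_\ell(2^\ell+1)\delta_\ell<\delta/2$. This proves the last claim.

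Let $\ell^*$ be the first round with $2^{\ell^*}\ge\min\{\rho^{-1}\ln\frac2\delta,\ C_0\Lambda^2/\varepsilon\}$, where $C_0$ is a large absolute constant. If the first term is the minimum, step 2 draws an $(\varepsilon,\eta)$-Condorcet winner with probability at least $1-\delta/2$. Otherwise, apply Lem. 2.2 and (1) with $\gamma_0=c=\varepsilon/2$ and failure probability $\delta/4$. They show that step 1 produces an $(\varepsilon,\eta)$-Condorcet lottery with probability at least $1-\delta/2$.

The algorithm therefore stops correctly by round $\ell^*=O(\Lambda)$ with probability at least $1-\delta$. A round $\ell\le\ell^*$ costs $O(2^\ell\Lambda^2/(\eta\varepsilon^2))$ comparisons. Summing over rounds gives the bound. □

## 4 LOWER BOUNDS

**Theorem 4.1.** *There are absolute constants $c,c_0>0$ such that the following holds for $\varepsilon,\eta\in(0,c_0]$, $\rho\in[0,c_0]$ and all sufficiently large $K$. Consider an algorithm that makes at most $Q$ comparisons.*

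*(i) Suppose it returns a $(2\varepsilon,2\eta)$-Condorcet lottery with probability at least $\frac12$ on every $A\in\mathcal M$ with $\rho_{\varepsilon,\eta}\ge\rho$. Then*
$$Q\ge\frac{c}{\max(\rho,\varepsilon)\,\eta\,\varepsilon^2}.$$

*(ii) Suppose $\rho>0$ and it returns a $(2\varepsilon,2\eta)$-Condorcet winner with probability at least $\frac12$ on every preference matrix with $\rho_{\varepsilon,\eta}\ge\rho$. Then $Q\ge c/(\rho\eta\varepsilon^2)$.*

By truncation, the same bounds hold, with a smaller $c$, for the worst-case expected cost of algorithms that succeed with probability $\frac34$.

### 4.1 TWO CONSTRUCTIONS

We first need a supply of mixtures of rankings. The next lemma is a rectangular relative of the theorem that every tournament on $d$ vertices is realised by an election with margins $\Omega(d^{-1/2})$ (Alon, 2002).

**Lemma 4.2.** *If a $K\times K$ matrix $G$ has at most $d$ distinct columns and entries of absolute value at most $1/(7\sqrt d)$, then $G-G^\top\in\mathcal M$.*

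*Proof.* Give each arm a label $(a_i,b_i)\in\{\pm1\}^2$. Rank the four classes counterclockwise from a uniformly random starting class, in random order within each class. The resulting mixture has entries $(a_jb_i-a_ib_j)/4$.

Write $7\sqrt d\,G(j,i)=g_j(t_i)$, with $t_i\in[d]$ and $g_j\in[-1,1]^d$. By convexity we may assume $g_j\in\{\pm1\}^d$. Draw $\omega$ uniformly from $\{\pm1\}^d$. Set $b_i=\omega_{t_i}$ and $a_j=\mathrm{sign}\langle g_j,\omega\rangle$, breaking ties by a fair coin. Then $\mathbb E[a_jb_i]=\kappa\,g_j(t_i)$, where
$$\kappa=\mathbb E|\omega_1+\dots+\omega_d|/d\ge1/\sqrt{3d}.$$
Thus $\frac74\kappa\sqrt d\,(G-G^\top)\in\mathcal M$. The scalar is at least $1$, and $0\in\mathcal M$. □

Second, we need a matrix in which every concentrated lottery loses to many opponents.

**Lemma 4.3.** *Let $W$ be a random matrix with rows $S$ and columns $J$, of one of two kinds:*

- *its entries are independent, each being a random sign with mean in $[-\frac12,\frac12]$ minus that mean;*
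- *$S=J$, and $W$ is skew-symmetric with independent fair signs above the diagonal.*

*Let $1\le s\le|J|$ be an integer with $s\ln(2e|J|/s)\le|S|/1600$. With probability at least $1-e^{-|S|/1600}$, every $p\ge0$ with $\|p\|_1\le1$ has at least $|S|/400$ rows $j$ such that*
$$(Wp)_j\ge\|p\|_2/8-41/\sqrt s.$$

*Proof.* Fix an average $p'$ of $s$ point masses. In the second case, discard the rows in its support. At least $|S|/2$ rows remain, and their values $Z=(Wp')_j$ are independent.

The entries involved have variance at least $\frac34$ and absolute value at most $\frac32$. Hence $\mathbb EZ^2\ge\frac34\|p'\|_2^2$ and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. Hölder's inequality gives $\mathbb EZ_+=\frac12\mathbb E|Z|\ge\sqrt{\mathbb EZ^2/12}$. The Paley–Zygmund inequality for $Z_+$ then gives $\mathbb P(Z\ge\|p'\|_2/8)\ge\frac1{48}$.

By Chernoff's inequality, at least $|S|/192$ rows satisfy $Z\ge\|p'\|_2/8$, except with probability $e^{-|S|/768}$. There are at most $(2e|J|/s)^s$ choices of $p'$. So this holds for all of them with the stated probability.

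By scaling, it remains to treat a distribution $p$. Sampling $s$ times from $p$ shows that some $p'$ satisfies
$$\|p-p'\|_2^2+\|W(p-p')\|_2^2/|S|\le4/s.$$
Then $\|p'\|_2\ge\|p\|_2-2/\sqrt s$, and at most $|S|/400$ rows have $|(W(p-p'))_j|>40/\sqrt s$. Removing these rows proves the claim. □

In particular, for every $d$ there is a skew-symmetric $H\in[-1,1]^{d\times d}$ with the following property. Every $\mu\ge0$ with $\|\mu\|_1\le1$ satisfies
$$(H\mu)_t\ge\|\mu\|_2/8-8200/\sqrt d\quad\text{for at least }d/400\text{ indices }t.\tag{3}$$
For $d\ge20000$, take $s=\lfloor d/20000\rfloor$ in the lemma. For smaller $d$ the inequality is trivial.

### 4.2 THE INSTANCES AND PROOF OF THEOREM 4.1

The instance leaves the learner two options: collect many rare strong arms, or identify one good candidate. Bad candidates lose to hidden "needles", as in Anonymous (2027). A lottery could dilute the needles by mixing many candidates, so we add "traps" that defeat such mixtures.

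For (i), we may assume $\rho\ge\varepsilon$, since increasing $\rho$ shrinks the class of instances. Set
$$d=\Big\lceil\frac1\rho\Big\rceil,\quad m=\Big\lceil\frac{100}\rho\Big\rceil,\quad q=4000\eta,\quad\pi=\frac1{16000},\quad\theta=12\varepsilon,\quad\tau=\frac{300\varepsilon}\pi,\quad\sigma=\frac{\varepsilon\sqrt d}{8200}.$$
Split the arms into halves $X$ and $Y$. Split $X$ into $m$ equal groups of identical arms, indexed by $x$. Split $Y$ into $d$ equal types, and write $t_y$ for the type of arm $y$. Sizes are equal up to rounding, which is negligible as $K\to\infty$. Draw the following bits, independently except as specified.

- Each $y$ is *strong* ($v_y=1$) with probability $q$.
- Each group $x$ is *good* ($u_x=1$) with probability $4\rho$.
- Each pair $(y,x)$ is a *needle* ($\nu_{yx}=1$) with probability $\eta/2$ if $u_x=1$, and $q$ otherwise.
- Each $y$ is a *trap* with probability $2q$. For a trap, the bits $\xi_{yx}$ are i.i.d. Bernoulli$(\pi)$. For other $y$ they are zero.

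With $H$ from (3), define the skew-symmetric matrix
$$A(y,y')=\theta(v_y-v_{y'})+\sigma H(t_y,t_{y'}),\qquad A(y,x)=\tau(\nu_{yx}+\xi_{yx}),\qquad A(x,x')=0.$$

*(a) The instance is admissible.* Write $A=G-G^\top$, where $G(y,y')=\theta v_y+\frac\sigma2H(t_y,t_{y'})$, $G(y,x)=A(y,x)$, and the rows in $X$ are zero. The matrix $G$ has at most $d+m\le103/\varepsilon$ distinct columns. Its entries are at most $\sqrt{2\varepsilon}/16400+O(\varepsilon)$ in absolute value. For small $c_0$, Lem. 4.2 gives $A\in\mathcal M$, and all entries of $A$ lie in $[-\frac12,\frac12]$.

Call $(v_y,\nu_{y\cdot},\xi_{y\cdot})$ the *profile* of $y$. Given $u$, the profiles are i.i.d. on a finite set that does not depend on $K$. For large $K$, two facts hold with probability at least $0.99$:

- at least $3\rho m$ groups are good;
- within each type, the empirical law of the profiles is within $o(1)$ of their law in total variation.

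Work on this event. Since $\mathbb P(\xi_{yx}=1)=\eta/2$, an arm of a good group loses to at most a fraction $\eta/2+o(1)$ of all arms. Hence $\rho_{\varepsilon,\eta}\ge\rho$.

*(b) The shape of a correct answer.* Let $p$ be a $(2\varepsilon,2\eta)$-Condorcet lottery. Write $p_x$, $\mu_t$ and $p_Y$ for its masses on group $x$, on type $t$ and on $Y$. Let $V=\sum_yp_yv_y$.

Take any set of profiles with probability at least $q$. Consider the arms that have such a profile and whose type satisfies (3). They form a fraction at least $q/800-o(1)>2\eta$ of all arms. One of them therefore has $A(y,p)<2\varepsilon$, and so
$$\theta(v_yp_Y-V)+\frac\sigma8\|\mu\|_2+\tau\sum_xp_x(\nu_{yx}+\xi_{yx})\le3\varepsilon.\tag{4}$$

Suppose first that $p_Y\ge\frac12$. Applying (4) to the set $\{v_y=1\}$ gives, with $R=24\cdot8200$,
$$V\ge\frac14\qquad\text{and}\qquad\sum_yp_y^2\le\|\mu\|_2^2\le\frac{R^2}d.\tag{5}$$

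Suppose next that $p_X:=1-p_Y>\frac12$. By (4), every set of profiles of probability at least $q$ contains one with
$$\sum_xp_x(\nu_{yx}+\xi_{yx})\le15\varepsilon/\tau=\pi/20.\tag{6}$$
Let $\hat x$ be a group of largest mass. If $p_{\hat x}\le\pi/16$, then for a trap the sum $\sum_xp_x\xi_{yx}$ has mean $\pi p_X$ and variance at most $\pi^2p_X/16$. By Chebyshev's inequality it is at least $\pi/4$ with probability at least $\frac12$. Traps have probability $2q$, so this contradicts (6).

Hence $p_{\hat x}>\pi/16$. If $\hat x$ were bad, the set $\{\nu_{y\hat x}=1\}$ would contradict (6). Therefore
$$u_{\hat x}=1.\tag{7}$$
Over the random instance and the run of the algorithm, one of the events (5) and (7) thus has probability at least $\frac15$.

*(c) The cost of (5).* Let $w_y$ be the posterior mean of $v_y$ given the algorithm's observations and internal randomness. Apply Lem. 2.4(ii), with that randomness and all other bits as side information. Each comparison involves two arms, so $\sum_y\mathbb E(w_y-q)^2\le6q\theta^2Q$. If (5) has probability at least $\frac15$, the Cauchy–Schwarz inequality gives
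$$\frac1{20}\le\mathbb E\Big[\mathbf 1\Big\{\sum_yp_y^2\le\frac{R^2}{d}\Big\}\sum_yp_yw_y\Big]\le q+R\sqrt{\frac{6q\theta^2Q}{d}}.$$
For small $c_0$, this yields $Q\ge cd/(\eta\varepsilon^2)\ge c/(\rho\eta\varepsilon^2)$.

*(d) The cost of (7).* Fix $x$. Take as side information the internal randomness and all bits except $u_x$ and $\nu_{\cdot x}$. Let $\mathbb P_0,\mathbb P_1$ be the laws of the data given $u_x=0,1$. Let $z_y$ be the posterior mean of $\nu_{yx}$ under $\mathbb P_0$. Each comparison depends on at most one needle bit, so the likelihood ratio factorises:
$$\frac{d\mathbb P_1}{d\mathbb P_0}=\prod_y\ell_y,\qquad\ell_y=z_y\frac{\eta/2}{q}+(1-z_y)\frac{1-\eta/2}{1-q}.$$
Here $\mathbb E_0\ell_y=1$, $\ell_y\ge1/8000$ and $|\ell_y-1|\le2|z_y-q|$. We use $-\ln\ell\le(1-\ell)+(1-\ell)^2/\ell$, and then Lem. 2.4(ii) under $\mathbb P_0$ for each needle bit. This gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le C\sum_y\mathbb E_0(z_y-q)^2\le Cq\tau^2\,\mathbb E_0D_x,$$
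where $D_x$ counts the comparisons between group $x$ and $Y$.

By Lem. 2.4(i), the algorithm's posterior means $w_x$ of the bits $u_x$ satisfy $\sum_x\mathbb E(w_x-4\rho)^2\le C\rho\eta\varepsilon^2Q$. If (7) has probability at least $\frac15$, then
$$\tfrac15\le\mathbb Ew_{\hat x}\le4\rho+\sqrt{C\rho\eta\varepsilon^2Q}.$$
Again $Q\ge c/(\rho\eta\varepsilon^2)$, which proves (i).

*(e) Single arms.* For (ii), take any $\rho\in(0,c_0]$ and use the same construction with $d=R^2+1$. All entries are $O(\varepsilon)$, and membership in $\mathcal M$ is not required. A point mass cannot satisfy (5), so step (d) applies. □

**Discussion.** The restriction $\rho\ge\varepsilon$ served to ensure $A\in\mathcal M$. For $\rho\ge\varepsilon^2$, the entries still lie in $[-\frac12,\frac12]$ and the rest of the proof is unchanged. So the saturation at $\rho=\varepsilon$ fails for arbitrary matrices, and Thm. 3.3 needs its assumption. Theorem 4.1 also shows that the rate in (2) is optimal up to logarithms, since a polynomially faster rate would let Lem. 2.2 beat the lower bound.

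## 5 A SINGLE DRAW IS NO CHEAPER

In Sec. 4, the factor $1/\varepsilon$ arises because the learner must list many strong arms. A system that serves one answer needs no such list, so one might expect it to pay only $1/(\eta\varepsilon^2)$.

Call an algorithm an *$(\varepsilon,\eta)$-sampler* if it returns one arm and, for every $A\in\mathcal M$, the law of that arm is an $(\varepsilon,\eta)$-Condorcet lottery. This law averages over both the comparisons and the internal randomness. Let $\Lambda_0=\ln\frac1{\eta\varepsilon}$.

**Theorem 5.1.** *There is an $(\varepsilon,\eta)$-sampler that makes $O(\Lambda_0^4/(\eta\varepsilon^3))$ comparisons. Conversely, there are absolute constants $c,c_0>0$ such that, if $\eta\le c_0$, $\varepsilon\Lambda_0^3\le c_0$ and $K$ is sufficiently large, every $(\varepsilon,\eta)$-sampler making at most $Q$ comparisons has*
$$Q\ge\frac{c}{\eta\,\varepsilon^3\Lambda_0^2}.$$

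*Proof of the upper bound.* Run SELFPLAY$(\varepsilon/2,\eta\varepsilon/8)$ on $N=\lceil C\Lambda_0^3/(\eta\varepsilon)\rceil$ random arms, and return a draw from its output $p$. The function $F(p)=K^{-1}\sum_j(A(j,p)-\varepsilon/2)_+$ is convex and at most $1$. By (2), it is at most $\eta\varepsilon/4$ except with probability $\eta\varepsilon/4$. Hence $F(\mathbb Ep)\le\eta\varepsilon/2$, and Markov's inequality gives $\beta_\varepsilon(\mathbb Ep)\le\eta$. □

*Proof of the lower bound.* We build an instance in which the quality of one arm shows only in its results against many different strong arms.

*(a) The instances.* Choose absolute constants in this order: $C_1$ large, then $c_1$ small, then $c_0$ small. Set
$$\sigma^2=\frac{c_1\varepsilon}{\Lambda_0},\qquad\theta=112\varepsilon,\qquad\lambda=\frac\theta\sigma,\qquad q=4000\eta,$$
$$s=\lceil(41\sigma/\varepsilon)^2\rceil,\qquad d=\lceil C_1s\ln(1/q)\rceil,\qquad n=\lceil d/q\rceil,\qquad k=1+40\ln(20d).$$
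Then $\sigma^2d\le CC_1c_1^2$ and $k\lambda\le C\sqrt{\varepsilon\Lambda_0^3/c_1}$. We may therefore assume that $7\sigma\sqrt{2d+1}\le1$, that $k\lambda\le\frac1{50}$, that $q\le\frac12$, and that $d$ is large.

Split the arms into thirds $X,Y,Z$, consisting of $d$, $n$ and $d$ equal groups of identical arms. The letters $x,y,z$ now index groups. Draw independent fair signs $u_x$ and bits $v_y\sim\mathrm{Bernoulli}(q)$, and put $\bar v_y=v_y-q$. Define a skew-symmetric $B$, zero within each third, by
$$B(x,y)=1+u_x\bar v_y,\qquad B(y,z)=1+\bar v_y,\qquad B(z,x)=1.$$
Let $T$ be skew-symmetric and zero within each third. Given $(u,v)$, its other entries are independent signs with means $\lambda B$, drawn once and for all.

The instance is $A=\sigma T$. It equals $G-G^\top$ for a matrix $G$ with entries bounded by $\sigma$, zero columns in $Y$, and at most $2d+1$ distinct columns. By Lem. 4.2, $A\in\mathcal M$.

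*(b) The output must be correlated with $u$.* Let $p$ be the law of the output on $A$. Write $p_X,p_Y,p_Z$ for its masses on the thirds, and let $U=\sum_xp_xu_x$ and $V=\sum_yp_y\bar v_y$.

Except with probability $e^{-\Omega(d)}$, the sets $\{x:u_x=1\}$ and $\{y:v_y=1\}$ have sizes at least $d/4$ and $qn/2$. Apply Lem. 4.3 to $W=T-\lambda B$ three times, with these two sets and $Z$ as rows, and the other two thirds as columns. Its condition holds for large $C_1$, because $|J|\le3d/q$.

With probability at least $0.99$, each row set thus contains groups with $\sigma(Wp)_j\ge-\varepsilon$ that make up a fraction at least $\min\{1/4800,\ q/2400\}-o(1)>\eta$ of the arms. One of these groups has $A(j,p)<\varepsilon$, and hence $B(j,p)\le2\varepsilon/\theta=\frac1{56}$. For the three row sets this reads
$$p_Y+V-p_Z\le\tfrac1{56},\qquad(2-q)p_Z-p_X-(1-q)U\le\tfrac1{56},\qquad p_X-p_Y-V\le\tfrac1{56}.$$
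The sum of all three gives $U\ge p_Z-\frac6{56}$. The first and third give $p_X\le p_Z+\frac2{56}$. The first, together with $V\ge-p_Y/2$, gives $p_Y\le2p_Z+\frac2{56}$. Thus $p_Z\ge\frac14-\frac1{56}$ and $U\ge\frac18$.

Let $E_x$ be the event that the output lies in group $x$. Averaging over the instance, we obtain
$$\sum_x\mathbb E[u_x\mathbf 1_{E_x}]=\mathbb EU\ge0.1.\tag{8}$$

*(c) The information carried by one group $y$.* Fix $x$. Condition on the other signs $u_{x'}$, on the entries of $T$ between $X$ and $Z$, and on the internal randomness. For $b\in\{-1,0,1\}$, let $\mathbb P^b$ be the law obtained by setting $u_x=b$ in $B$.

Under each of these laws, the data $(v_y,T(\cdot,y))$ of different groups $y$ are independent. Under $\mathbb P^0$, the entry $T(x,y)$ is also independent of $v_y$, and it remains so given the observations. For $b=\pm1$, the likelihood ratio of the observations is therefore
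$$L^b=\frac{d\mathbb P^b}{d\mathbb P^0}=\prod_y\ell(h_y),\qquad\ell(h_y)=1+b\lambda\,\mathbb E^0[\bar v_y\mid h_y]\;\mathbb E^0\Big[\frac{T(x,y)}{1+\lambda T(x,y)}\,\Big|\,h_y\Big].$$
Here $h_y$ is the history of comparisons between $y$ and $X\cup Z$. Note that $|\ell-1|\le2\lambda$.

Consider any finite adaptive strategy that only compares $y$ with $X\cup Z$. Let $D$ be its number of comparisons and $\ell_D$ the final value of $\ell$. Changing $v_y$ moves the prior log-odds of each $T(i,y)$ by at most $3\lambda$, and it moves the posterior log-odds by the same amount. It thus moves the conditional mean of the next outcome by at most $2\sigma\lambda=2\theta$. By Lem. 2.4(ii),
$$\mathbb E^0(\ell_D-1)^2\le48\lambda^2q\theta^2\,\mathbb E^0D.$$

Let $r\in\{k,-k\}$ and $\zeta=480k^2\lambda^2q\theta^2\le1$. Since $k\lambda\le\frac1{50}$, we have $\ell^r\in[0.95,1.05]$ and $\ell^r\le1+r(\ell-1)+2k^2(\ell-1)^2$. Also $\mathbb E^0\ell_D=1$. Hence
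$$\mathbb E^0\ell_D^r\le1+\zeta\,\mathbb E^0D/5.\tag{9}$$

Now let $D'=\min(D,\lceil1/\zeta\rceil)$, so that $\zeta D'\le2$. We claim that $\ell_D^re^{-\zeta D}\le\ell_{D'}^r-\zeta D'/5$. If $D=D'$, this follows from $1-e^{-t}\ge0.4t$ on $[0,2]$. If $D>D'$, the left side is at most $1.05/e$ and the right side is at least $0.55$. Applying (9) to the strategy stopped at $D'$ yields
$$\mathbb E^0\big[\ell_D^re^{-\zeta D}\big]\le1.\tag{10}$$

*(d) Combining the groups.* For a history $h$ of one group, let $\Phi(h)$ be the supremum, over finite continuations, of $\mathbb E^0[\ell^re^{-\zeta D}\mid h]$. Here $\ell$ is the final value and $D$ counts the further comparisons.

Stopping at once shows that $\Phi(h)\ge\ell(h)^r$, and (10) gives $\Phi(\emptyset)\le1$. For any next comparison, leading to a history $h'$, the definition gives $\Phi(h)\ge e^{-\zeta}\mathbb E^0[\Phi(h')\mid h]$. The groups are conditionally independent given the observations, and each comparison extends at most one history. So $e^{-\zeta t}\prod_y\Phi(h_y)$, evaluated after $t$ comparisons, is a supermartingale under $\mathbb P^0$. It follows that
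$$\mathbb E^0(L^b)^{\pm k}\le e^{\zeta Q}.\tag{11}$$

*(e) Conclusion.* If $L^{+1}\le e^{0.05}$ and $L^{-1}\ge e^{-0.05}$, then $L^{+1}-L^{-1}\le0.05(L^{+1}+L^{-1})$. In every other case,
$$L^{+1}-L^{-1}\le L^{+1}\le e^{-0.05(k-1)}\big((L^{+1})^k+(L^{-1})^{-k}\big).$$
We have $e^{-0.05(k-1)}=(20d)^{-2}$. Using (11) and removing the conditioning,
$$\mathbb E[u_x\mathbf 1_{E_x}]=\tfrac12\mathbb E^0\big[\mathbf 1_{E_x}(L^{+1}-L^{-1})\big]\le0.05\,\mathbb P(E_x)+\frac{e^{\zeta Q}}{400d^2}.$$
Sum over the $d$ groups and compare with (8). This gives $e^{\zeta Q}\ge20d$, and so
$$Q\ge\frac{\ln(20d)}{\zeta}\ge\frac{c}{\eta\,\varepsilon^3\Lambda_0^2}.\qquad\square$$

## 6 CONCLUSION

When preferences aggregate rankings, a guarantee independent of $K$ needs no assumption that a winner exists. Its minimax cost is $\tilde\Theta(1/(\max(\rho,\varepsilon)\eta\varepsilon^2))$. Testing random arms is optimal when $\rho\ge\varepsilon$, and solving the game on a random shortlist is optimal otherwise. In the worst case, disagreement among voters costs a factor $1/\varepsilon$ over classical bandits, even for a single draw.

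The exact logarithmic factors and the optimal dependence on $\delta$ remain open. We also do not know whether a bounded number of voter types already forces the exponent $3$.
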